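# Computational Limits of Inference in Unbalanced Panel Data Models with Interactive Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study polynomial-time estimation of the slope in an $N\times N$ panel with $R\ge2$ strong factors, normal errors, and a deterministic pattern of missing data. Factor strength and identification are bounded below by a small fixed constant. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time estimator converges uniformly at a polynomial rate, even if every unit and period misses at most one percent of its observations. Under the randomized exponential time hypothesis, the best attainable rate is $(\log N)^{-1/2}$, up to powers of $\log\log N$, and we give an algorithm that attains it. Least squares converges at a polynomial rate on the same class. On our two-factor examples for the logarithmic bound, it attains the parametric rate up to logarithms. With one factor, polynomial rates are attainable in polynomial time.

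## 1 Introduction

The theory of interactive fixed effects (IFE) estimators describes the global minimizer of a nonconvex objective function (Bai 2009; Moon and Weidner 2017). Applied researchers report the output of an algorithm. In a balanced panel with one regressor the distinction matters little, because principal components and a line search find the minimizer. With missing observations, the principal components step is no longer available.

Czarnowske and Stammann (2020), henceforth CS, extend inference for the IFE estimator to unbalanced panels with $n$ observations. They allow attrition to be either stochastic, with observation probabilities bounded away from zero, or deterministic, with a positive share of observations for every unit and period. For computation, they combine matrix completion with a convex starting value. A natural improvement would be a guarantee that this procedure, or some other efficient one, inherits the rate $n^{-1/2}$. We show that standard complexity hypotheses rule out such a guarantee for general deterministic patterns.

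We obtain four results for square panels with one regressor, bounded parameters, normal errors, and a known number of strong factors. Throughout, the noise-free profile objective grows quadratically around the true slope. The lower bounds take the strength and curvature constant to be small but fixed.

First, suppose that there are at least two factors and that every unit and period has observed share at least $p$, with $p$ bounded away from one. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time estimator has a uniform polynomial rate. Under a non-uniform gap version of the exponential time hypothesis, its worst-case error is at least of order $\min\{1,(p\log N)^{-1/2}\}$. The ordinary randomized version gives the same bound up to powers of $\log\log N$.

Second, a polynomial-time algorithm attains this bound up to a factor $\sqrt{\log(p\log N)}$. Under the gap hypothesis, the threshold for consistent polynomial-time estimation is therefore $p\asymp1/\log N$.

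Third, the loss is computational. For fixed $p$, least squares attains the rate $n^{-1/2}$, up to logarithms, on the two-factor examples that yield the logarithmic bounds.

Fourth, the loss of polynomial rates requires both ingredients. It does not occur with one factor, or with stochastic attrition that is weakly dependent and has observation probabilities bounded away from zero.

The closest econometric work is Su, Wang, and Wang (2025), who show, for the missing data patterns they consider, that alternating maximization yields an asymptotically normal estimator from a consistent initial one. Zhu (2019) and Armstrong, Weidner, and Zeleneev (2022) study statistical limits caused by weak factors in balanced panels.

Hardness of matrix completion goes back to Peeters (1996). Gillis and Glineur (2011) prove it for rank-one approximation of arbitrary incomplete data, and Razenshteyn, Song, and Woodruff (2016) give conditional exponential lower bounds for weighted approximation. Hardt et al. (2014) and Chawin and Haviv (2025) allow incoherent matrices and a constant share of observed entries. We borrow the devices of replicating and padding a hard instance from this literature.

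These results concern fitting the matrix. They do not bound the error of a slope estimator, which need not fit the matrix and may discard any part of the data. Our bound is closer in spirit to that of Zhang, Wainwright, and Jordan (2014) for sparse regression.

Section 2 states the lower bound and the algorithm. Section 3 constructs the examples. Section 4 treats the tractable settings, and Section 5 concludes. Proofs are in the Appendix.

We write $\langle A,B\rangle_{\mathcal D}=\sum_{(i,t)\in\mathcal D}A_{it}B_{it}$ and $\|A\|_{\mathcal D}^2=\langle A,A\rangle_{\mathcal D}$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$. The positive constants $c$ and $C$ may change between lines and depend only on quantities declared fixed.

## 2 Estimation and Computation

### 2.1 Model, Estimator, and Lower Bound

Let $T=N$, fix $R$, and consider
$$
y_{it}=x_{it}\beta+\lambda_i'f_t+e_{it},\qquad (i,t)\in\mathcal D,\qquad \lambda_i,f_t\in\mathbb R^R. \tag{1}
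$$
As in CS, $n=|\mathcal D|$, the share of missing data is $\psi=1-n/N^2$, and $\mathcal T_i$ and $\mathcal I_t$ are the observed periods of unit $i$ and the observed units in period $t$. In matrix form, $Y=\mu+E$ on $\mathcal D$, where $\mu=\beta X+\Lambda F'$.

**Assumption 1 (Model).**

i) $X$, $\Lambda$, and $F$ are nonrandom, $|\beta|\le1$, $|x_{it}|\le1$, and all entries of $\Lambda$ and $F$ lie in $[-3,3]$.

ii) The $e_{it}$ are independent standard normal.

iii) $\Lambda'\Lambda/N\succeq\kappa I_R$ and $F'F/N\succeq\kappa I_R$, where $0<\kappa\le1$.

iv) $\|\mu-bX-M\|_{\mathcal D}^2\ge\kappa n(b-\beta)^2$ for all $b\in[-1,1]$ and all $M$ of rank at most $R$.

**Assumption 2 (Deterministic Attrition).** $\mathcal D$ is nonrandom, and $|\mathcal T_i|\ge pN$ and $|\mathcal I_t|\ge pN$ for all $i,t$.

Assumption 1 iv) says that the observed cells identify $\beta$ with a curvature that does not vanish as $N$ grows. Let $\mathcal P_N(p,\kappa)$ be the class of models satisfying both assumptions.

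The least squares estimator $(\hat\beta,\hat M)$ minimizes $\|Y-bX-M\|_{\mathcal D}^2$ over $b\in[-1,1]$ and $\operatorname{rank}M\le R$. Since the infimum need not be attained, we accept any pair whose objective is within one of it. Lemma 1 in the Appendix gives
$$
\mathbb E(\hat\beta-\beta)^2\le\frac{C}{\kappa pN}\qquad\text{on }\mathcal P_N(p,\kappa). \tag{2}
$$

A *polynomial-time estimator* is a randomized algorithm that reads $\mathcal D$ and binary digits of the data and stops after $N^{O(1)}$ steps. It may know $R$, $p$, $\kappa$, and the error distribution. This covers the procedures of CS when they are run for polynomially many iterations, at polynomial precision, from polynomially many starting values.

A *formula* is a conjunction of clauses, each a disjunction of three literals. It is *$\gamma$-far* if every assignment violates at least a share $\gamma$ of its clauses. We use the following hypotheses.

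- **H1.** $\mathrm{NP}\not\subseteq\mathrm{BPP}$. That is, no randomized polynomial-time algorithm decides satisfiability with error probability at most $1/3$.
- **H2 (randomized exponential time hypothesis).** No randomized algorithm does so in time $2^{o(\ell)}$ for formulas with $\ell$ clauses (see Impagliazzo, Paturi, and Zane 2001).
- **H3 (non-uniform gap version).** There are $\gamma,\epsilon_0>0$ and $d$ such that no circuit family of size $O(2^{\epsilon_0\ell})$ distinguishes satisfiable from $\gamma$-far formulas with $\ell$ clauses and at most $d$ occurrences of each variable (see Dinur 2016; Manurangsi and Raghavendra 2017; Aggarwal and Stephens-Davidowitz 2018).

**Theorem 1 (Lower Bound).** *Fix $R\ge2$ and $\bar p<1$, and assume one of H1–H3. There is $\kappa>0$ with the following property. Let $p_N\in[N^{-1/2},\bar p]$ be rational and computable in time $N^{O(1)}$. For every polynomial-time estimator $\tilde\beta$ and infinitely many $N$,*
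$$
\sup_{\mathcal P_N(p_N,\kappa)}\Pr\left(|\tilde\beta-\beta|\ge\tfrac12\min\left\{1,(p_Nm_N)^{-1/2}\right\}\right)>\tfrac13, \tag{3}
$$
*where*

*i) under H1, $m_N=\lceil N^\epsilon\rceil$ for any rational $\epsilon\in(0,1/4]$;*

*ii) under H2, $m_N=\lceil\log_2N\rceil\lceil\log_2\log_2N\rceil^{\alpha}$ for an absolute integer constant $\alpha$;*

*iii) under H3, $m_N=\lceil C_0\log N\rceil$ for a constant $C_0$ that may depend on the estimator.*

**Remark 1 (Inference).** Take $p_N=0.99$. Under H1, no polynomial-time estimator, debiased or not, makes $\sqrt n(\tilde\beta-\beta)$ bounded in probability along all sequences in the class. Under H2, no polynomial-time confidence interval has both uniform 95% coverage and length at most $(\log N)^{-1/2-\epsilon}$ for a fixed $\epsilon>0$. Otherwise its midpoint would contradict (3).

### 2.2 Estimation Algorithm

To approach the bound, we enumerate the factors in a few randomly chosen periods. This adapts the exhaustive sampling method of Arora, Karger, and Karpinski (1999).

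**Algorithm 1.** Given $k\le N$ and a mesh $h$ with $1/h\in\{1,\dots,N\}$, draw a uniformly random set $\mathcal S$ of $k$ periods. For every $b\in[-1,1]$ and $(\check f_t)_{t\in\mathcal S}\in[-3,3]^{Rk}$ with coordinates in $h\mathbb Z$, perform the following steps.

**Step 1.** For each unit, compute
$$
\check\lambda_i=\Big(I_R+\sum_{t\in\mathcal S\cap\mathcal T_i}\check f_t\check f_t'\Big)^{-1}\sum_{t\in\mathcal S\cap\mathcal T_i}\check f_t(y_{it}-bx_{it}).
$$

**Step 2.** For each of the $N$ periods, regress $y_{it}-bx_{it}$ on $\check\lambda_i$ over $i\in\mathcal I_t$. Record the total sum of squared residuals.

Return the value $\check\beta$ of $b$ from the run with the smallest total.

**Theorem 2 (Upper Bound).** *Under Assumption 1, for every nonrandom $\mathcal D$, Algorithm 1 takes time $(7/h)^{Rk+1}N^{O(1)}$ and satisfies*
$$
\mathbb E(\check\beta-\beta)^2\le\frac C\kappa\left(\frac1{(1-\psi)k}+h^2\right).
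$$
*If $L=(1-\psi)\log N\ge3$, the choices $k\asymp\log N/\log L$ and $h\asymp L^{-1/2}$ give a polynomial-time estimator with $\mathbb E(\check\beta-\beta)^2\le C\log L/(\kappa L)$.*

Assumption 2 implies $1-\psi\ge p$. Hence, in the setting of Theorem 1, a uniformly consistent polynomial-time estimator exists if $p_N\log N\to\infty$. Under H3, none exists if $p_N\log N$ is bounded. By (2), least squares needs only $p_NN\to\infty$.

## 3 A Difference-in-Differences Example

In our examples, a set of units is treated in a set of periods. The treated cells have mean zero. This can reflect a treatment effect $\tau$ and an interactive effect $-\tau$, or the reverse. The remaining cells determine which explanation is right, but only through the satisfiability of one of two formulas. We describe $R=2$ and give the extension to $R>2$ in Appendix A.2.

Fix $\bar p<1$, $\gamma>0$, and $d$. Take an integer $m$, a share $p\in[1/m,\bar p]$, and $N\ge Cm$, and set
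$$
\tau=1/\lceil\sqrt{pm}\,\rceil .
$$
Let $\phi_{-1}$ and $\phi_{+1}$ be formulas on disjoint sets of variables. Each has between $m/2$ and $m$ clauses and at most $d$ occurrences of each variable. A variable $a$ takes values $z_a\in\{-1,1\}$, and the literals of a clause are statements $z_{a_j}=s_j$, $j=1,2,3$.

*Variables.* For each $\sigma\in\{-1,1\}$ and each clause of $\phi_\sigma$, add a new *switch* variable $a_4$ and a fourth literal $z_{a_4}=s_4$, where $s_4=-\sigma$. Also add five new *chain* variables $q_0,\dots,q_4$. An assignment is *admissible* if all switches have the same value and, for every clause,
$$
z_{q_0}=1,\qquad z_{q_4}=-1,\qquad (z_{q_j}-z_{q_{j-1}})(s_j-z_{a_j})=0\quad(j=1,\dots,4). \tag{4}
$$
The chain variables can satisfy (4) exactly when one of the four literals is true. Thus an admissible assignment with switch value $\sigma$ exists if and only if $\phi_\sigma$ is satisfiable.

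*Groups.* Each variable $a$ has four groups of units, $\mathsf o_a,\mathsf r_a,\mathsf u_a,\mathsf v_a$, and two groups of periods, $\mathsf G_a,\mathsf H_a$. All switches share the same two period groups, $\mathsf G$ and $\mathsf H$. There are three further period groups, $\mathsf K_1$, $\mathsf K_2$, and $\mathsf P$. We call these five period groups *common*. Each clause also has four period groups of its own, $\mathsf J_1,\dots,\mathsf J_4$.

*Links.* A *link* is a fully observed block formed by a unit group and a period group, with a constant mean. Table 1 lists the links of a variable.

**Table 1: Links of variable $a$ and their means**

| | $\mathsf K_1$: $(1,0)$ | $\mathsf K_2$: $(0,1)$ | $\mathsf G_a$: $(1-z_a,1)$ | $\mathsf H_a$: $(1,-z_a)$ | $\mathsf P$: $(0,-\tau)$ |
|---|---|---|---|---|---|
| $\mathsf o_a$: $(1,0)$ | 1 | 0 | · | 1 | 0 |
| $\mathsf r_a$: $(0,1)$ | 0 | 1 | 1 | · | $-\tau$ |
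| $\mathsf u_a$: $(1,z_a)$ | 1 | · | 1 | 0 | 0 (treated) |
| $\mathsf v_a$: $(1+z_a,1)$ | · | 1 | 1 | 1 | · |

*Note:* A dot means no link. The last column applies only to switches. The margins show the *intended* loadings and factors.

Each clause has the following additional links:

- $(\mathsf u_{q_0},\mathsf K_2)$ and $(\mathsf u_{q_4},\mathsf K_2)$, with means $1$ and $-1$;
- for $j=1,\dots,4$, links from $\mathsf J_j$ to $\mathsf u_{q_{j-1}}$, $\mathsf u_{q_j}$, and $\mathsf v_{a_j}$, with means $1$, $1$, and $1+s_j$.

The intended factor of $\mathsf J_j$ is the unique vector that reproduces the last two of these means. It exists because the relevant determinant is $1-z_{q_j}(1+z_{a_j})\in\{-1,1,3\}$, and its entries lie in $[-3,3]$.

*Panel.* Set aside $\lceil pN\rceil$ units and $\lceil pN\rceil$ periods. Their rows and columns are fully observed, and their means, intended loadings, and intended factors are zero. Give each common group $\lfloor(1-\bar p)pN/(2R+6)\rfloor$ periods. Divide the other units and periods as evenly as possible among the remaining groups, so that each has size of order $N/m$. All cells not yet declared observed are missing. Finally, set $x_{it}=1$ if $i\in\mathsf u_a$ for a switch $a$ and $t\in\mathsf P$, and $x_{it}=0$ otherwise.

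The pattern $\mathcal D$, the regressor $X$, and the means $\mu$ do not depend on an assignment. They can be computed from the formulas in time $N^{O(1)}$.

**Proposition 1.** *There is $\kappa>0$, depending only on $R,\bar p,\gamma,d$, such that the following holds. If $\phi_\sigma$ is satisfiable and $\phi_{-\sigma}$ is $\gamma$-far, then $Y=\mu+E$ follows a model in $\mathcal P_N(p,\kappa)$ with $\beta=\sigma\tau$. Moreover, for all $i,t$,*
$$
\frac1{|\mathcal T_i|}\sum_{t\in\mathcal T_i}f_tf_t'\succeq\frac{c}{pm}I_R,\qquad \frac1{|\mathcal I_t|}\sum_{i\in\mathcal I_t}\lambda_i\lambda_i'\succeq\frac{c}{pm}I_R. \tag{5}
$$

**Proposition 2.** *Let $R=2$, fix $p$, and let $4/p\le m\le N^{1/4}$. Uniformly over the models in Proposition 1, least squares satisfies $\hat\beta-\beta=O_P(m^2/\sqrt n)$.*

**Remark 2 (Scope of the Example).**

- The regressor has rank one. The loadings and factors remain strong after the treated units and periods are deleted, as Moon and Weidner (2017) require for low-rank regressors. We make no claim under their non-collinearity condition for high-rank regressors imposed on the observed cells.
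- For fixed $p$, Theorem 1 iii) uses $m\asymp\log N$, so the bounds in (5) are of order $1/\log N$. The regularity conditions in the appendix of CS, which they verify under stochastic attrition, require a constant in their place. Their deterministic attrition assumption does not supply one.
- When $p\log N$ is bounded, the same part of the theorem has $pm$ bounded. Polynomial-time estimators are then inconsistent even though the factors are strong within the sample of every unit and every period.

## 4 Other Related Settings

The next result shows that neither the second factor nor the deterministic pattern can be dispensed with.

**Theorem 3 (Tractable Cases).**

*i) Let $R=1$. There is a polynomial-time estimator such that, under Assumption 1 and for every nonrandom $\mathcal D$, $\mathbb E(\tilde\beta-\beta)^2\le C\kappa^{-1}(N/n)^{1/9}$.*

*ii) Fix $R$, $\kappa$, $c_{\min}>0$, and $c_{\max}<\infty$. Let the indicators $\delta_{it}=\mathbf 1\{(i,t)\in\mathcal D\}$ be independent of $E$ and independent across $i$, with $\mathbb E\delta_{it}\ge c_{\min}$ and $\sum_{t'}|\operatorname{Cov}(\delta_{it},\delta_{it'})|\le c_{\max}$. Let Assumption 1 hold, with part iv) holding with probability approaching one. There is a polynomial-time estimator with $\tilde\beta-\beta=O_P(N^{-1/8})$.*

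We have not optimized the exponents. Part ii) is a version of the stochastic attrition assumption of CS. Their two attrition assumptions, which play parallel roles in the distribution theory, thus differ sharply for computation.

## 5 Concluding Remarks

With two or more factors, a large observed share for every unit and period does not make accurate IFE estimation computationally feasible. Under H2, the best uniform rate in polynomial time is logarithmic, although the data can determine the slope almost at the parametric rate. This is a worst-case statement, and it does not say that existing algorithms fail on simple patterns such as monotone attrition. It says that a guarantee for them must restrict the design beyond Assumptions 1 and 2. Under H3, a factor $\sqrt{\log(p\log N)}$ remains between our bounds.

## A Appendix

### A.1 A Bound on the Noise

Let $Z$ be the supremum of $\langle E,\Delta\rangle_{\mathcal D}$ over all $\Delta=bX+M$ with $b\in\mathbb R$, $\operatorname{rank}M\le2R$, and $\|\Delta\|_{\mathcal D}=1$. The following bound uses sign-pattern counting, as in Srebro, Alon, and Jaakkola (2004).

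**Lemma 1.** *For every $\mathcal D$, $\mathbb EZ^2\le CN$. Let $\Delta_j=b_jX+M_j-\mu$ with $\operatorname{rank}M_j\le R$, $j=1,2$. If $\|E-\Delta_1\|_{\mathcal D}^2\le\|E-\Delta_2\|_{\mathcal D}^2+1$, then*
$$
\|\Delta_1\|_{\mathcal D}\le\|\Delta_2\|_{\mathcal D}+2Z+1. \tag{6}
$$

*Proof.* The entries of $\Delta$ are polynomials of degree at most two in $v=4RN+1$ parameters. By Warren (1968), $k\ge v$ such polynomials have at most $(8ek/v)^v$ strict sign patterns. The halfspaces $\{g\in\mathbb R^n:\langle g,\Delta\rangle_{\mathcal D}>0\}$ therefore have Vapnik–Chervonenkis dimension at most $CN$.

By Haussler (1995), a class of dimension $w$ has at most $e(w+1)(2e/\epsilon)^w$ members whose pairwise symmetric differences have probability above $\epsilon$, under any probability measure. Under the standard normal measure, this probability is the angle between the two normals divided by $\pi$. So an $\epsilon$-separated set of unit vectors $\Delta$ has at most $(C/\epsilon)^{CN}$ elements. Dudley's entropy integral gives $\mathbb EZ\le C\sqrt N$. Also $\operatorname{Var}Z\le1$, since $Z$ is a 1-Lipschitz function of $E$.

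For (6), expand the squares to obtain $(\|\Delta_1\|_{\mathcal D}-Z)^2\le(\|\Delta_2\|_{\mathcal D}+Z)^2+1$. ∎

Taking $\Delta_2=0$ and applying Assumption 1 iv) gives (2).

The algorithms may first round the data to accuracy $1/n$. Model (1) then holds for the rounded data with an extra error of at most $2/n$ per cell. This adds at most a constant to $Z$ and to the norms below, so we suppress it.

### A.2 Derivation of the Lower Bound

*Part 1* shows that an approximate fit of the links encodes an assignment. *Parts 2* and *3* prove Proposition 1 for $R=2$, and *Part 4* extends it to larger $R$. *Part 5* proves Theorem 1.

*Part 1.* Give every group of Section 3 an arbitrary vector in $\mathbb R^2$, with $(1,0)$ for $\mathsf K_1$ and $(0,1)$ for $\mathsf K_2$. The *error* of an untreated link is the absolute difference between its mean and the inner product of its two vectors.

**Lemma 2.** *There are absolute constants $C$ and $\eta_0$, with $C\eta_0<1/2$, such that the following holds for $\eta\le\eta_0$.*

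*i) If all untreated links of variable $a$ in Table 1 have error at most $\eta$, there is a unique $z_a\in\{-1,1\}$ for which all vectors in its table are within $C\eta$ of their intended values.*

*ii) If this holds for all variables of a clause, including its switch and chain variables, and the additional links of the clause have error at most $\eta$, then (4) holds. The vectors of $\mathsf J_1,\dots,\mathsf J_4$ are within $C\eta$ of their intended values.*

*Proof.* The links to $\mathsf K_1$ and $\mathsf K_2$ determine all coordinates of the four loadings to within $\eta$, with two exceptions. These are the second coordinate $\xi$ of $\mathsf u_a$ and the first coordinate $\omega$ of $\mathsf v_a$.

Given three loadings and one factor, form the $3\times3$ matrix whose rows consist of a loading followed by its inner product with the factor. This matrix is singular. For $\mathsf G_a$ and $\mathsf H_a$, the determinants at $\eta=0$ are
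$$
\det\begin{pmatrix}0&1&1\\1&\xi&1\\\omega&1&1\end{pmatrix}=(1-\xi)\omega,\qquad
\det\begin{pmatrix}1&0&1\\1&\xi&0\\\omega&1&1\end{pmatrix}=-\xi\omega+1+\xi .
$$
For general $\eta$ we obtain two exact equations $A_j(\xi)\omega+B_j(\xi)=0$. The functions $A_j$ and $B_j$ are affine, with coefficients within $C\eta$ of those displayed. Hence $\xi$ is a root of $A_1B_2-A_2B_1$, a quadratic whose coefficients are within $C\eta$ of those of $1-\xi^2$.

It follows that $|\xi-z_a|\le C\eta$ for some $z_a\in\{-1,1\}$. The second equation then gives $|\omega-1-z_a|\le C\eta$. Each remaining factor in the table is linked to two loadings whose intended values are linearly independent, so it too is determined to within $C\eta$. This proves i).

For ii), the two additional links to $\mathsf K_2$ give $z_{q_0}=1$ and $z_{q_4}=-1$. The determinant for $\mathsf J_j$ is zero, and it is within $C\eta$ of
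$$
\det\begin{pmatrix}1&z_{q_{j-1}}&1\\1&z_{q_j}&1\\1+z_{a_j}&1&1+s_j\end{pmatrix}=(z_{q_j}-z_{q_{j-1}})(s_j-z_{a_j}). \tag{7}
$$
This integer must vanish if $\eta_0$ is small. The links to $\mathsf u_{q_j}$ and $\mathsf v_{a_j}$ determine the factor to within $C\eta$. ∎

*Part 2.* Take an admissible assignment with switch value $\sigma$ and its intended $\Lambda$ and $F$. Table 1 and (7) show that $\lambda_i'f_t=\mu_{it}$ on all untreated observed cells. On treated cells, $\lambda_i'f_t=-\sigma\tau$. Hence $\mu=\sigma\tau X+\Lambda F'$ on $\mathcal D$. Assumptions 1 i), 1 ii), and 2 hold by construction.

At least $cN$ units have loading $(1,0)$, and at least $cN$ have loading $(0,1)$. For each of at least $5m$ chain variables, the factors of $\mathsf G_a$ and $\mathsf H_a$ have determinant $\pm1$, and each occurs in at least $cN/m$ periods. This gives Assumption 1 iii).

There are $O(m)$ links. A link to a common group has of order $pN^2/m$ cells, and any other link has of order $N^2/m^2$ cells. Since $pm\ge1$, every link has at least $cN^2/m^2$ cells, and
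$$
n\le CpN^2. \tag{8}
$$

Every group has two untreated links to groups whose intended vectors are linearly independent and belong to a fixed finite set. Thus each sum in (5) is at least $(cN/m)I_R$. Units in groups, and periods in groups that are not common, have at most $CpN$ observations, which gives (5) for them. Common periods have at least $m$ disjoint such pairs, so their sums are at least $cNI_R$. Assumption 1 iii) covers the fully observed units and periods.

*Part 3.* We verify Assumption 1 iv). Fix $b\in[-1,1]$ and $M$ of rank at most two. Write $M$ as a product of loadings and factors in $\mathbb R^2$, and put $S=\|\mu-bX-M\|_{\mathcal D}^2/N^2$.

Draw one representative from every group, uniformly and independently. For a link $l$, let $\varepsilon_l$ be the entry of $\mu-bX-M$ at its two representatives. The expectation of $\varepsilon_l^2$ is the average squared entry over the block. By the block sizes in Part 2, some choice of representatives satisfies
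$$
\frac pm\sum_{l\text{ to a common group}}\varepsilon_l^2+\frac1{m^2}\sum_l\varepsilon_l^2\le CS. \tag{9}
$$
There are at least $m$ switches. Their links in Table 1 are distinct, and all go to common groups. So for some switch $a^*$, all these links have $|\varepsilon_l|\le\eta$, where $\eta=C\sqrt{S/p}$. We claim that
$$
|b-\beta|\le C\sqrt{S/p}. \tag{10}
$$

If $\eta>\eta_0$, this follows from $|b-\beta|\le2$. Otherwise, the fitted $2\times2$ matrix for $\mathsf o_{a^*},\mathsf r_{a^*}$ and $\mathsf K_1,\mathsf K_2$ is close to the identity. The two factors are therefore linearly independent, and a change of basis makes them $(1,0)$ and $(0,1)$. Lemma 2 i) yields a value $z^*$ for $a^*$, and its treated link gives
$$
|b-z^*\tau|\le C\eta. \tag{11}
$$
If $z^*=\sigma$, this is (10).

Suppose instead that $z^*=-\sigma$. Call an untreated link *bad* if its error exceeds $\eta_0$. To each variable with no bad link in Table 1, assign the value from Lemma 2 i). Assign the other variables arbitrarily. Every switch with no bad link receives the value $-\sigma$, because it shares $\mathsf H$ with $a^*$.

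This assignment violates at least $\gamma m/2$ of the original clauses of $\phi_{-\sigma}$. Each such clause has a bad link among its additional links or the tables of its variables. Otherwise all four of its literals would be false, contrary to Lemma 2 ii). A link is counted for at most $d$ clauses, so at least $\gamma m/(2d)$ links are bad.

By (9), $S\ge c/m\ge cp\tau^2$. With (11), this gives $|b-\beta|\le2\tau+C\eta\le C\sqrt{S/p}$, which proves (10). Finally, (8) and (10) imply Assumption 1 iv).

*Part 4.* For $R>2$, append zeros to all intended vectors. For each $k=3,\dots,R$, add the following groups, all with the $k$-th unit vector as intended value:

- a common period group $\mathsf K_k$, linked to every unit group;
- for each variable $a$, a unit group $\mathsf o_{a,k}$, linked to $\mathsf K_1,\dots,\mathsf K_R$ and to every period group linked to $\mathsf u_a$;
- for each variable $a$, a period group linked to $\mathsf o_a,\mathsf r_a,\mathsf o_{a,3},\dots,\mathsf o_{a,R}$.

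The new links are untreated. Their means are the intended inner products, which do not depend on the assignment. Count new links to a group $\mathsf J_j$ with its clause, and all other new links with the table of their variable.

Normalize the factors of $\mathsf K_1,\dots,\mathsf K_R$ to the unit vectors. The extra coordinates of the loadings are then determined to within $\eta$. Border each determinant in Lemma 2 with the rows for $\mathsf o_{a,3},\dots,\mathsf o_{a,R}$, taking $a=q_j$ in (7). Its value at $\eta=0$ is unchanged up to sign, so the lemma holds with constants depending on $R$. The new groups make the extra factors strong, and the numbers of groups and links remain of order $m$. Parts 2 and 3 now apply with $R$ independent vectors in place of two. This proves Proposition 1. ∎

*Part 5.* Under H1 or H2, we take $\gamma$ and $d$ from the following result of Dinur (2007), combined with the degree reduction of Papadimitriou and Yannakakis (1991). There is a polynomial-time map from formulas with $\ell$ clauses to formulas with $\ell(\log\ell)^{O(1)}$ clauses and at most $d$ occurrences of each variable. It maps satisfiable formulas to satisfiable ones and unsatisfiable formulas to $\gamma$-far ones. Under H3, we take $\gamma$ and $d$ from the hypothesis. Let $\kappa$ be as in Proposition 1, and suppose that (3) fails for all large $N$.

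Take two formulas with at most $m_N$ clauses and at most $d$ occurrences of each variable, one satisfiable and the other $\gamma$-far. Set $m=\max\{m_N,\lceil1/p_N\rceil\}$, so that $N\ge Cm$ for large $N$. Replace each formula by as many disjoint copies as fit into $m$ clauses, and construct the panel of Section 3. Then
$$
\tau\ge\tfrac12\min\{1,(p_Nm_N)^{-1/2}\}.
$$
By Proposition 1, the sign of $\tilde\beta$ identifies the satisfiable formula with probability at least $2/3$.

The estimator reads only polynomially many digits of the data. These can be simulated in time $N^{O(1)}$ to within total variation distance $0.01$. A majority vote over repetitions thus gives a *selector*. It picks the satisfiable formula with error probability at most $\theta$, in time $N^{O(1)}\log(1/\theta)$.

For i) and ii), we use the self-reduction of Selman (1979). Given a formula with $\ell$ clauses, fix its at most $3\ell$ variables one at a time. At each step, apply Dinur's map to the two possible restrictions and keep the one picked by the selector, with $\theta=1/(30\ell)$. At the end, check the resulting assignment.

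If the current formula is satisfiable, either both restrictions are satisfiable or the selector's guarantee applies. A satisfiable input is therefore accepted with probability at least $0.9$. An unsatisfiable input is never accepted.

Choose $\alpha$ so that the mapped formulas have at most $\ell(\log\ell)^{\alpha-1}$ clauses for large $\ell$. Use the smallest $N$ for which $m_N$ is at least this number. In case i), $N=\ell^{O(1)}$, which contradicts H1. In case ii), $\log N=O(\ell/\log\ell)$, which contradicts H2.

For iii), we use the tournament argument of Ko (1983). Put $N=\lceil e^{\ell/C_0}\rceil$, so that $m_N\ge\ell$. There are $2^{O(\ell\log\ell)}$ pairs of formulas of the kind described in H3. Choose $\theta$ below the reciprocal of this number. Some fixed choice of random bits then makes the selector correct on every pair consisting of a satisfiable and a $\gamma$-far formula. Presenting each pair in lexicographic order, we obtain a circuit of size $N^{O(1)}\ell^{O(1)}$ that names a winner for every pair.

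In any nonempty set of satisfiable formulas, some member loses to at least half of the others. Starting from all satisfiable formulas, put such a member on a list, delete it and the formulas that beat it, and repeat. The list has $O(\ell\log\ell)$ members. Every satisfiable formula is on the list or beats a member of it, and no $\gamma$-far formula does either.

Building the list into the circuit separates the two cases with size $e^{O(\ell/C_0)}\ell^{O(1)}$. For large $C_0$ this contradicts H3, and Theorem 1 follows. ∎

### A.3 Least Squares in the Example

We prove Proposition 2. Let $\hat\Delta=\hat\beta X+\hat\Lambda\hat F'-\mu$, where $\hat M=\hat\Lambda\hat F'$. Lemma 1 gives $\|\hat\Delta\|_{\mathcal D}\le2Z+1=O_P(\sqrt N)$.

*Part 1.* Draw representatives as in A.2. Each unit or period is drawn with probability at most $Cm/N$. By Markov's inequality, some choice has both of the following properties:

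- the sum of squared link errors is at most $\eta^2=Cm^2\|\hat\Delta\|_{\mathcal D}^2/N^2$;
- the sum of $\hat\Delta_{it}^2$ over observed cells in representative rows or columns is at most $Cm\|\hat\Delta\|_{\mathcal D}^2/N$.

Since $\eta=O_P(m/\sqrt N)=o_P(1)$, Lemma 2 applies after a change of basis, with probability approaching one, and yields an admissible assignment. Its switch value is $\sigma$, because $\phi_{-\sigma}$ is unsatisfiable. Let $\Lambda,F$ be its intended values, so that $\mu=\beta X+\Lambda F'$ on $\mathcal D$.

Every unit has untreated observations in two representative periods with linearly independent intended factors. Thus $\|\hat\lambda_i-\lambda_i\|$ is at most $C$ times the sum of $\eta$ and the two corresponding values $|\hat\Delta_{it}|$. The same argument applies to periods. Summing squares gives
$$
\|\hat\Lambda-\Lambda\|_F+\|\hat F-F\|_F=O_P(m). \tag{12}
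$$

*Part 2.* Let $\ddot X=X-\Lambda A'-BF'$ be the residualized regressor, with $A$ and $B$ chosen to minimize $\|\ddot X\|_{\mathcal D}$. By convexity and symmetry, we may take $A$ and $B$ constant within groups. We may take them to be zero for the fully observed periods and units. Replacing $(A,B)$ by $(A-FG,B+\Lambda G')$ for a suitable $2\times2$ matrix $G$ also makes the rows of $A$ for $\mathsf K_1$ and $\mathsf K_2$ zero.

Since $\|\Lambda A'+BF'\|_{\mathcal D}\le\|X\|_{\mathcal D}\le N$, this matrix is at most $Cm$ in absolute value on every link. Apply Lemma 2 to $(\Lambda+sB,F+sA)$ and let $s\to0$. It follows that all entries of $A$ and $B$ are at most $Cm$ in absolute value.

Similarly, apply Assumption 1 iv) with $b=\beta+s$ and $M=(\Lambda-sB)(F-sA)'$, and let $s\to0$. This gives $\kappa n\le\|\ddot X\|_{\mathcal D}^2\le N^2$.

*Part 3.* Put $\hat X=X-\hat\Lambda A'-B\hat F'$ and $\hat E=E-\hat\Delta$. The matrices $\hat X-\ddot X$ and $BA'$ have rank at most four. By (12) and Part 2,
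$$
\|\hat X-\ddot X\|_{\mathcal D}=O_P(m^2\sqrt N),\qquad\|BA'\|_{\mathcal D}\le Cm^2N .
$$
For every $U$ of rank at most four, $|\langle\hat E,U\rangle_{\mathcal D}|\le(3Z+1)\|U\|_{\mathcal D}$.

The parameters $(\hat\beta+s,\hat\Lambda-sB,\hat F-sA)$ change the fit by $s\hat X+s^2BA'$. For $s=\pm1/N$ they are feasible with probability approaching one, by (2) and $|\beta|\le1/2$. Near-optimality of the estimator gives
$$
2s\langle\hat E,\hat X\rangle_{\mathcal D}\le1+\|s\hat X+s^2BA'\|_{\mathcal D}^2-2s^2\langle\hat E,BA'\rangle_{\mathcal D}=O_P(1),
$$
where we use $m^2\le\sqrt N$. Hence $\langle\hat E,\hat X\rangle_{\mathcal D}=O_P(N)$ and $\langle\hat E,\ddot X\rangle_{\mathcal D}=O_P(m^2N)$.

The matrix $\ddot X$ depends on the data only through one of at most $2^{Cm}$ assignments, so $\langle E,\ddot X\rangle_{\mathcal D}=O_P(N\sqrt m)$. Thus $\langle\hat\Delta,\ddot X\rangle_{\mathcal D}=O_P(m^2N)$. The normal equations for $\ddot X$ give
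$$
\langle\hat\Delta,\ddot X\rangle_{\mathcal D}=(\hat\beta-\beta)\|\ddot X\|_{\mathcal D}^2+\big\langle(\hat\Lambda-\Lambda)(\hat F-F)',\ddot X\big\rangle_{\mathcal D}.
$$
The last term is $O_P(m^2N)$ by (12). Dividing by $\|\ddot X\|_{\mathcal D}^2\ge\kappa pN^2$ proves the claim. ∎

### A.4 Analysis of Algorithm 1

We use a leave-one-out argument for ridge regression, as in Mourtada and Rosasco (2022). Round $\beta$ and all $f_t$ to grid points $\tilde b$ and $\tilde f_t$. Then
$$
y_{it}-\tilde bx_{it}=\lambda_i'\tilde f_t+\omega_{it}+e_{it},\qquad|\omega_{it}|\le Ch.
$$
Consider the run with these grid points. Define
$$
k_i(\mathcal S)=|\mathcal S\cap\mathcal T_i|,\qquad\Sigma_i(\mathcal S)=I_R+\sum_{t\in\mathcal S\cap\mathcal T_i}\tilde f_t\tilde f_t',\qquad g_{it}(\mathcal S)=\tilde f_t'\Sigma_i(\mathcal S)^{-1}\tilde f_t .
$$
We have $\Sigma_i(\check\lambda_i-\lambda_i)=-\lambda_i+\sum_{t\in\mathcal S\cap\mathcal T_i}\tilde f_t(\omega_{it}+e_{it})$. After multiplication by $\Sigma_i^{-1/2}$, the three terms on the right have conditional second moments at most $\|\lambda_i\|^2$, $Ch^2k_i$, and $R$. Hence
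$$
\mathbb E\big[(\tilde f_t'(\check\lambda_i-\lambda_i))^2\mid\mathcal S\big]\le C\big(1+h^2k_i(\mathcal S)\big)g_{it}(\mathcal S). \tag{13}
$$

For every set $\mathcal S$, $\sum_{t\in\mathcal S\cap\mathcal T_i}g_{it}(\mathcal S)\le R$. For $t\in\mathcal T_i\setminus\mathcal S$, the Sherman–Morrison formula gives $g_{it}(\mathcal S)\le(1+9R)\,g_{it}(\mathcal S\cup\{t\})$. If $k<N$, let $\mathcal S^+$ be a uniformly random set of $k+1$ periods. Counting pairs $(\mathcal S,t)$ gives
$$
\mathbb E\sum_{t\in\mathcal T_i\setminus\mathcal S}\big(1+h^2k_i(\mathcal S)\big)g_{it}(\mathcal S)\le C\,\frac{N-k}{k+1}\,\mathbb E\big[1+h^2k_i(\mathcal S^+)\big]\le C\Big(\frac Nk+h^2|\mathcal T_i|\Big).
$$
The sum over $t\in\mathcal S\cap\mathcal T_i$ obeys the same final bound. Summing (13) over $\mathcal D$ and adding the rounding errors yields
$$
\mathbb E\|\tilde bX+\check\Lambda\tilde F'-\mu\|_{\mathcal D}^2\le C(N^2/k+h^2n).
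$$
The selected run fits the data at least as well as $(\tilde b,\check\Lambda,\tilde F)$. Lemma 1 and Assumption 1 iv) therefore give
$$
\kappa n\,\mathbb E(\check\beta-\beta)^2\le C(N^2/k+h^2n+N),
$$
and $N\le N^2/k$. Each coordinate has at most $7/h$ grid points, and each run takes polynomial time. For the stated choices of $k$ and $h$, $(Rk+1)\log(7/h)\le C\log N$. This proves Theorem 2. ∎

### A.5 Derivation of the Tractable Cases

*Part 1.* Both estimators start from max-norm regression (Srebro and Shraibman 2005; Cai and Zhou 2016). Let $\mathcal M$ be the set of matrices with entries $M_{it}=u_i'w_t$, where the vectors have any dimension and norm at most $3\sqrt R$. For each $b$ on a grid of mesh $1/n$ in $[-1,1]$, semidefinite programming finds $M_b\in\mathcal M$ minimizing $\|Y-bX-M\|_{\mathcal D}^2$ to within one. We convert $M_b$ into a matrix $\check M_b$ of rank at most $R$, as described below, and return the $b$ that minimizes $\|Y-bX-\check M_b\|_{\mathcal D}$.

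Let $\Gamma=\Lambda F'$. Write $M$ and $\check M$ for the matrices at the grid point nearest to $\beta$. Lemma 1 and Assumption 1 iv) give
$$
\sqrt{\kappa n}\,|\tilde\beta-\beta|\le\|\check M-\Gamma\|_{\mathcal D}+2Z+2. \tag{14}
$$
By Grothendieck's inequality, $\sup_{U\in\mathcal M}|\langle E,U\rangle_{\mathcal D}|$ is at most $C$ times the maximum over rank-one sign matrices. There are at most $4^N$ of these, so the expectation is at most $C\sqrt{nN}$. Comparing the objective at $M$ and at $\Gamma\in\mathcal M$ gives
$$
\mathbb E\|M-\Gamma\|_{\mathcal D}^2\le C\sqrt{nN}. \tag{15}
$$

*Part 2.* Let $R=1$. Divide all matrices by nine, so that $|M_{it}|,|\lambda_i|,|f_t|\le1$. Put $\nu=(N/n)^{1/8}$. We may assume $\nu\le1/4$, since the claim is otherwise trivial. By (15), $\zeta=n^{-1}\sum_{\mathcal D}|M_{it}-\Gamma_{it}|$ satisfies $\mathbb E\zeta\le C\nu^2$. We recover magnitudes and signs separately.

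For the magnitudes, let $a_i,w_t\in[\log\nu,0]$ and $r_{it}=a_i+w_t-\log\max\{|M_{it}|,2\nu\}$. Define the loss of a cell as $|r_{it}|$ if $|M_{it}|>2\nu$ and as $\max\{r_{it},0\}$ otherwise. Minimize the average loss over $\mathcal D$ by linear programming.

To bound the minimum, take $a_i=\log\max\{|\lambda_i|,\nu\}$ and $w_t=\log\max\{|f_t|,\nu\}$. There are two cases.

- If $|\Gamma_{it}|\ge\nu$, then $e^{a_i+w_t}=|\Gamma_{it}|$, and the loss is at most $|M_{it}-\Gamma_{it}|/\nu$.
- If $|\Gamma_{it}|<\nu$, then $e^{a_i+w_t}\in[\nu^2,\nu]$. The loss is zero unless $|M_{it}-\Gamma_{it}|>\nu$, and it never exceeds $2\log(1/\nu)$.

The minimum is thus at most $2\zeta\log(1/\nu)/\nu$. At any feasible point, $\big|e^{a_i+w_t}-|M_{it}|\big|$ is at most the loss plus $2\nu$.

For the signs, require $s_i\tilde s_t=\operatorname{sign}M_{it}$ with weight $|M_{it}|/n$ for each observed cell. The total weight is at most one, and the true signs violate weight at most $\zeta$. Solve the semidefinite relaxation of Goemans and Williamson (1995) and round by a random hyperplane. Since $\arccos(\rho)/\pi\le\sqrt{(1-\rho)/2}$, the Cauchy–Schwarz inequality bounds the expected violated weight by $\sqrt\zeta$. Solving both programs only to accuracy $\nu^2$ affects the next bound by a constant factor.

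Set $\check M_{it}=s_i\tilde s_te^{a_i+w_t}$. Its expected mean absolute distance from $\Gamma$ on $\mathcal D$ is at most $C\nu\log(1/\nu)$. All entries are bounded, so
$$
n^{-1}\mathbb E\|\check M-\Gamma\|_{\mathcal D}^2\le C\nu\log(1/\nu)\le C(N/n)^{1/9}.
$$
With (14), this proves Theorem 3 i).

*Part 3.* Under stochastic attrition, let $\check M_b$ be a best rank-$R$ approximation of $M_b$ in Frobenius norm. With $U=M-\Gamma$, we have $\|\check M-\Gamma\|_F\le2\|U\|_F$.

The entries $U_{it}^2$ are inner products of vectors of bounded norm, obtained by taking tensor squares. The matrix $(U_{it}^2)$ therefore has nuclear norm at most $CN$. Writing $\tilde\delta=(\delta_{it}-\mathbb E\delta_{it})$, we obtain
$$
c_{\min}\|U\|_F^2\le\|U\|_{\mathcal D}^2+CN\|\tilde\delta\|_2 .
$$
The rows $\tilde\delta_i$ are independent, and their covariance matrices have spectral norm at most $c_{\max}$. Hence
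$$
\mathbb E\|\tilde\delta\|_2^4\le\sum_{i,j}\mathbb E(\tilde\delta_i'\tilde\delta_j)^2\le(1+c_{\max}^2)N^3 .
$$
Applying (15) conditionally on $\mathcal D$ gives $\|U\|_F^2=O_P(N^{7/4})$. Since $n\ge c_{\min}N^2/2$ with probability approaching one, (14) proves Theorem 3 ii). ∎
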